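# On the extreme solutions to pluperfect graph systems with few integer optima

Claude

*Autonomous unpublished manuscript*

Let $A$ be a nonnegative integer matrix such that $\min\{\mathbf 1x \mid Ax\ge b,\ x\ge 0\}$ is an integer for every integer vector $b$. Chandrasekaran and Tamir showed that if this program has only one integer optimum, then it has no other optimum. We ask what follows when it has a few. If the integer optima lie in a plane, every optimal extreme point is integral. If their affine hull has dimension three, every optimal extreme point is half-integral. Neither dimension can be raised. In general, however, the number of integer optima does not bound the denominators. For $b=\mathbf 1$, every odd denominator occurs in a perfect graph with exactly eight minimum clique covers. With exactly sixteen covers, every rational polytope occurs, up to affine isomorphism, as a face of the optimal set.

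*Perfect graphs, clique covers, half-integral extreme points, universality*

---

Call an $m\times n$ nonnegative integer matrix $A$ with no zero rows *pluperfect* if

$$f(b)=\min\{\mathbf 1x \mid Ax\ge b,\ x\ge 0\}$$

is an integer for every integer vector $b$. The node–clique incidence matrices of perfect graphs are the standard examples. Let $F(b)$ be the polytope of optimal solutions, $\nu(b)$ the number of its integer points, and $d(b)$ the dimension of the affine hull of those points. The *denominator* of a rational vector $x$ is the least positive integer $q$ for which $qx$ is integral.

The extreme points of $F(b)$ need not be integral. For $q\ge2$ consider the constraints

$$x_0+x_1+\dots+x_{q+1}\ge 2,\qquad x_0+x_i\ge 1\quad(i=1,\dots,q+1).\tag{1}$$

This 0–1 matrix is pluperfect because it has a column of ones. The optimal value is 2, and an integer optimum consists of one unit of $x_0$ and one more unit of any variable. Thus $\nu=q+2$ and $d=q+1$. The point $(1-1/q,\,1/q,\dots,1/q)$ is an optimal extreme point.

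Two positive results are known. The first is the pluperfect graph theorem [4,6], in the form given in [1]. The second is due to Chandrasekaran and Tamir [1].

**Theorem 1.** *Let $A$ be pluperfect and $b$ integer.*

1. *$F(b)$ contains an integer point.*
2. *For every ordering of the variables, the lexicographically largest point of $F(b)$ is integral. Consequently, if $\nu(b)=1$, then $F(b)$ is a single point.*

In (1), a large denominator comes with many integer optima. Together with Theorem 1, this raises the question whether a small number of integer optima always forces $F(b)$ to be simple. We prove the following answer.

| $\nu(b)$ | What can be said about $F(b)$ |
|---|---|
| at most 3 | It is integral. |
| 4 | It is half-integral, but its dimension is unbounded. |
| 5 | Denominator 3 occurs. |
| 8 | Every odd denominator occurs. |
| 16 | Every rational polytope occurs as a face, up to affine isomorphism. |

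The integrality and half-integrality statements need only $d(b)\le 2$ and $d(b)\le 3$, respectively. We do not decide whether denominators are bounded for $\nu(b)=5,6,7$.

Besides [1], the closest work is that of Fonlupt and Sebő [3], who characterize the uniquely colourable perfect graphs, and of Sullivant [9], who relates the integrality of coordinatewise maxima to compressed polytopes. Lemma 2(b) below is a dual form of the facet condition for compressed polytopes in [7,9]. Our last theorem is modelled on the universality theorem of De Loera and Onn [2] for three-way transportation polytopes, and it uses their binary expansion of coefficients. The new features are that the matrix is pluperfect and that the number of integer optima is fixed.

We use the following notation. Fix a pluperfect $A$ and an integer $b$, and put $F=F(b)$ and $\delta=\dim F$. Let $z(x)=(x,\,Ax-b)$ be the vector of variables and slacks. Let $V$ be the linear space parallel to $F$, and let $V^*$ be its dual. Each $z_j$ induces a linear form on $V$, and $E\subset V^*$ denotes the set of distinct nonzero forms obtained in this way. Since $F$ is bounded, $E$ generates $V^*$ as a cone.

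A *positive relation* is a nonempty combination of members of $E$, with positive coefficients, that equals zero. A *circuit* is a minimal set supporting a positive relation. Every member of $E$ lies in a circuit, and the relation on a circuit is unique up to a factor.

**Lemma 2.** (a) *If $\ell\ge0$ is an integer vector and $F_\ell=\{x\in F\mid z(x)\ge\ell\}$ is nonempty, then $F_\ell$ is an integer translate of $F(b')$ for some integer $b'$. In particular, it contains an integer point.*

(b) *The members of a circuit sum to zero.*

**Proof.** (a) Write $\ell=(\ell',\ell'')$ and $b'=b+\ell''-A\ell'$. The feasible set for $b'$, translated by $\ell'$, is $\{x\mid z(x)\ge \ell\}$. This is a subset of the feasible set for $b$, and it meets $F$. Hence $F_\ell=\ell'+F(b')$.

(b) Let $J$ be the set of indices $j$ for which $z_j$ is not identically zero on $F$. Choose one coordinate for each member of the circuit. Its relation then gives a nonzero $\mu\ge0$, supported in $J$, such that $\mu z$ is constant on $F$.

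The affine hull of $F$ is defined by $\mathbf 1x=f(b)$ and $z_j=0$ for $j\notin J$. Hence $\mu$ agrees on $J$ with a vector of the form $(\tau\mathbf 1-yA,\,y)$. A strictly complementary dual optimum gives a vector of the same form that is zero on $J$ and positive elsewhere. Adding a large multiple of it, we may assume $(\tau\mathbf 1-yA,\,y)\ge0$. Then $\tau>0$, and $y/\tau$ lies in the polytope $D=\{y'\ge0\mid y'A\le\mathbf 1\}$.

Every integer objective has an integer maximum over $D$, so $D$ is integral [8, Section 22.1]. For a vertex $y'$ of $D$, the vector $(\mathbf 1-y'A,\,y')$ is a 0–1 vector whose product with $z$ is constant on $F$. On $J$, the vector $\mu$ is a nonnegative combination of such vectors. By minimality of the circuit, each one that is used and is nonzero on $J$ has there the same support as $\mu$. ∎

Thus, if $g\in E$ and $-g$ is a positive combination of linearly independent members of $E$, all the coefficients equal 1. In particular, a member of $E$ in the span of a circuit is minus the sum of a proper subset of that circuit.

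**Lemma 3.** *Let $B\subseteq E$ be a basis of $V^*$. The lattice generated by $B$ has index 1 in the lattice generated by $E$ if $\delta\le2$, and index at most 2 if $\delta=3$.*

**Proof.** If all circuits have two members, then $E=-E$. A minimal dependent set with three or more members would become a circuit after changes of sign. So $E$ consists of a basis and its negative, and the index is 1.

If $\delta=2$ and $\{e_1,e_2,e_3\}$ is a circuit, then $E\subseteq\{\pm e_1,\pm e_2,\pm e_3\}$, and again the index is 1. If $\delta=3$ and $\{e_1,\dots,e_4\}$ is a circuit, then every member of $E$ is, up to sign, a 0–1 vector in the basis $e_1,e_2,e_3$. A 0–1 determinant of order three has absolute value at most 2.

There remains the case where $\delta=3$ and a largest circuit is $\{e_1,e_2,e_3\}$. Let $H$ be its span and put $T=\{0,-e_1,-e_2,-e_3\}$. The members of $E$ in $H$ are among the $\pm e_i$. There are members on both sides of $H$. Any two members $g,g'$ on opposite sides form a circuit together with some of the $e_i$. At most one $e_i$ can be used, so $g+g'\in T$. Hence $e_1,e_2,g$ generate the whole lattice. Negate the members on one side of $H$, so that all members outside $H$ lie in the plane $g+H$.

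If $B$ has one member outside $H$, its index is 1. If it has two, their difference lies in $T-T$, and its determinant with any $e_i$ is at most 2 in absolute value. If it has three, they lie in a translate of $T$ or of $-T$. The index is then 1 unless they correspond to the three nonzero points of $T$. In that case the original three members are $-g'-e_i$, $i=1,2,3$, for some $g'\in E$. Together with $g'$ they form a circuit with four members, a contradiction. ∎

The difficulty is that $\delta$ may exceed $d(b)$. The next two lemmas describe how this can happen when $d(b)\le3$. Given sets $X_1,\dots,X_4$ of forms, a *quadruple* is a choice of $g_i\in X_i$ with $g_1+g_2+g_3+g_4=0$.

**Lemma 4.** *Suppose that $d(b)\le3$ and $\delta>d(b)$. Then $d(b)=3$, and $E$ contains disjoint nonempty sets $X_1,\dots,X_4$ with the following properties.*

(i) *In every linear relation on $X_1\cup\dots\cup X_4$, the sum of the coefficients over $X_i$ is the same for all $i$.*

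(ii) *If a positive relation on $X_1\cup\dots\cup X_4$ uses only one member of some $X_i$, then its support contains a quadruple.*

(iii) *Any two members of different sets $X_i$ lie in a quadruple.*

(iv) *Every other $g\in E$ satisfies $X_j=-g-X_i$ for some $i\ne j$.*

**Proof.** We use induction on $d(b)$. Choose a maximal integer vector $\ell\ge0$ such that $P=F_\ell$ still has dimension $\delta$. Let $\Omega$ be the set of integer points of $P$, and put $d_0=\dim\Omega\le d(b)$.

If $z_j$ induces $g\in E$, let $p_g=z_j-\ell_j$, regarded as a function on $\operatorname{aff}F$. This does not depend on the choice of $j$. Indeed, two choices differ by an integer constant, and if it were nonzero, one entry of $\ell$ could be raised without changing $P$. Thus

$$P=\{x\in\operatorname{aff}F\mid p_g(x)\ge0\text{ for all }g\in E\}.$$

For a circuit $K$, Lemma 2 shows that $\sum_{g\in K}p_g$ is a constant positive integer $t(K)$. Call $K$ a *unit circuit* if $t(K)=1$. By the theorems of the alternative, a system $p_g\ge a_g$ $(g\in E)$ is solvable if and only if $\sum_{g\in K}a_g\le t(K)$ for all circuits $K$. Its solution set has dimension $\delta$ if and only if all these inequalities are strict.

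The maximality of $\ell$ therefore places every $g$ in a unit circuit, and so $0\le p_g\le1$ on $P$. Define the *type* of $g$ to be

$$S(g)=\{x\in\Omega\mid p_g(x)=1\}.$$

The solvability criterion and Lemma 2(a) give two further facts. Every type is nonempty, and any two forms with disjoint types lie in a common unit circuit. Clearly the types of the members of a unit circuit partition $\Omega$.

Fix $g$, and let $E_g$ be the set of forms whose types are disjoint from $S(g)$. The face $P_g=\{x\in P\mid p_g(x)=1\}$ is the set of points of $P$ at which $p_h=0$ for all $h\in E_g$. No other $p_h$ vanishes identically on it. Hence $\dim P_g=\delta-\operatorname{rank}E_g$.

On the other hand, $P_g$ is an integer translate of some $F(b')$, and its set of integer points $S(g)$ has dimension less than $d_0$. By induction $\dim P_g=\dim S(g)$. Putting $\rho(g)=d_0-\dim S(g)$, we obtain

$$\operatorname{rank}E_g>\rho(g)\ge1.\tag{2}$$

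The affine functions on $\operatorname{aff}\Omega$ that vanish on $S(g)$ form a space $W$ of dimension $\rho(g)$. By (2), $E_g\ne\{-g\}$, so some unit circuit through $g$ has at least three members. Its members other than $g$ give independent elements of $W$. Thus $\rho(g)\ge2$.

Suppose that $\rho(g)=2$. The circuit then has exactly three members, of types $S(g),T,U$, say, and the indicators of $T$ and $U$ span $W$. The only possible types in $E_g$ are therefore $T$, $U$ and $T\cup U$. Write $X_T$ for the set of forms of type $T$. Since each member of $E_g$ lies in a unit circuit with $g$, only $-g$ can have type $T\cup U$, and

$$X_U=-g-X_T.\tag{3}$$

By (2), $|X_T|\ge2$. Every form of type $S(g)$ satisfies (3), so $g$ is the only one. Consequently there are $h\in X_T$ and $h'\in X_U$ with $h+h'\ne-g$, and a unit circuit through any such pair has at least four members.

If instead $\rho(g)=3$ for all $g$, then $d_0=3$ and all types are single points. So in either case some unit circuit has at least four members. The indicators of their types are independent affine functions on $\Omega$. Hence $d_0=d(b)=3$, there are exactly four of these indicators, and they separate the points of $\Omega$. It follows that $\Omega$ consists of four points, which we call $1,2,3,4$. Let $X_i$ be the set of forms of type $\{i\}$.

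If $\sum\mu_g g=0$, then $\sum\mu_gp_g$ is constant, and evaluating it at the four points gives (i). In particular, a circuit within $X_1\cup\dots\cup X_4$ has equally many members in each $X_i$, which gives (ii). A form outside these sets has $\rho(g)=2$ and a type with two points, so (3) gives (iv).

For (iii), take $h\in X_1$ and $h'\in X_2$. A unit circuit through them is a quadruple unless it is $\{g,h,h'\}$ with $S(g)=\{3,4\}$. In that case choose $\bar h\in X_1\setminus\{h\}$ and put $\bar h'=-g-\bar h\in X_2$. As shown above, the pairs $h,\bar h'$ and $\bar h,h'$ lie in quadruples. Add these two relations and replace $\bar h+\bar h'$ by $h+h'$. By (ii), the support of the resulting relation contains a quadruple, and this quadruple must contain $h$ and $h'$. ∎

**Lemma 5.** *The sets in Lemma 4 can be numbered so that*

$$X_1=h_1-\Delta,\quad X_2=h_2-\Delta,\quad X_3=\Delta-h_3,\quad X_4=\Delta-h_4$$

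*for some $h_1,\dots,h_4\in V^*$ and a finite set $\Delta\subset V^*$. Up to a factor, the only affine dependence among $h_1,\dots,h_4$ and the points of $\Delta$ is*

$$h_1+h_2=h_3+h_4.\tag{4}$$

*If each $X_i$ has at most two members, any numbering will do.*

**Proof.** Order $V^*$ lexicographically with respect to some basis, and let $u_i$ and $v_i$ be the largest and smallest members of $X_i$. Throughout, $\{i,j,k,l\}=\{1,2,3,4\}$. By (iii), $X_i+X_j=-(X_k+X_l)$, and so

$$u_i+u_j+v_k+v_l=0.\tag{5}$$

It follows that $w=u_i-v_i$ does not depend on $i$. The eight sets $Y_i=u_i-X_i$ and $Y_i'=X_i-v_i$ all have least element $0$ and greatest element $w$, and

$$Y_i+Y_j=Y_k'+Y_l'.\tag{6}$$

We claim that $Y_1=Y_2=Y_3'=Y_4'$ for a suitable numbering. If all eight sets equal $\{0,w\}$, this holds for every numbering. Otherwise let $e$ be the least positive element of their union, so that $0<e<w$. Put $I=\{i\mid e\in Y_i\}$ and $I'=\{i\mid e\in Y_i'\}$. By (6), a pair of indices meets $I$ if and only if the complementary pair meets $I'$. Since $I\cup I'$ is nonempty, this forces $|I|\ge2$ and $|I'|\ge2$.

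If $i\in I\cap I'$, then (5) gives the positive relation

$$(u_i-e)+(v_i+e)+u_j+v_j+2u_k+2v_l=0.$$

A quadruple in its support would have $u_i$ or $v_i$ as its member from $X_i$. This is impossible since $0<e<w$, and (ii) is contradicted. We may therefore assume $I=\{1,2\}$ and $I'=\{3,4\}$.

Write $\Delta_1,\dots,\Delta_4$ for $Y_1,Y_2,Y_3',Y_4'$. Each contains $0$, $e$ and $w$, and quadruples correspond to the solutions of $a_1+a_2=a_3+a_4$ with $a_i\in\Delta_i$. Let $a\in\Delta_1$ be nonzero. Applying (iii) to $a$ and $0\in\Delta_3$, we find $a'\in\Delta_2$ and $a''\in\Delta_4$ with $a+a'=a''$. Choose $s\in\{e,w\}$ with $s\ne a''$. The identity

$$(a+s)+(a'+s)=(s+s)+(a''+0),$$

in which the $i$-th bracket is taken from $\Delta_i$, represents a positive relation using only one member of $X_3$. By (ii), one of $a''$, $a+s$, $a'+s$, $2s$ equals $s+a''$ or $s$. Since $a\ne0$, $s\ne0$ and $s\ne a''$, this forces $a'=0$. Hence $\Delta_1\subseteq\Delta_4$. By symmetry all four sets are equal, as claimed.

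Let $\Delta$ be this common set, and put $(h_1,h_2,h_3,h_4)=(u_1,u_2,-v_3,-v_4)$. Then the $X_i$ have the stated form and (4) holds.

If $\Delta$ were affinely dependent, two disjoint subsets of it would have a common convex combination. Taking these subsets in $\Delta_1$ and $\Delta_3$, and $0$ in $\Delta_2$ and $\Delta_4$, would contradict (ii). Finally, each point of $\Delta$ is a difference of two members of $X_1$. By (i), the coefficients of $h_1,\dots,h_4$ in any affine dependence are therefore proportional to $(1,1,-1,-1)$. Subtracting a multiple of (4) leaves an affine dependence in $\Delta$, which must be trivial. ∎

These lemmas yield the following extension of the uniqueness statement in Theorem 1.

**Theorem 6.** *Let $A$ be pluperfect and $b$ integer. If $d(b)\le2$, every extreme point of $F(b)$ is integral. If $d(b)=3$, every extreme point of $F(b)$ is half-integral.*

**Proof.** Let $x$ be an extreme point and $x^0$ an integer point of $F$. Put $\theta=x-x^0$ and $Z=\{g\in E\mid g(\theta)\in\mathbb Z\}$. The set $Z$ contains the nonzero forms induced by the coordinates that vanish at $x$, so it spans $V^*$. It suffices to show that $g(\theta)$, respectively $2g(\theta)$, is an integer for all $g\in E$. If $\delta=d(b)$, apply Lemma 3 to a basis in $Z$.

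Otherwise $d(b)=3<\delta$, and we use the notation of Lemma 5 and its proof. Call $h_1,\dots,h_4$ and the points of $\Delta$ *nodes*. Every member of an $X_i$ is a difference of two nodes. By (iv), any other member of $E$ has the form $g=-(u_i+v_j)=-(v_i+u_j)$. So every member of $E$ is an integer combination of differences of nodes, and by Lemma 5 there are $\delta+2$ nodes.

We first reduce to the case where each member of $Z$ is a single difference. If $i\in\{1,2\}$ and $j\in\{3,4\}$, the form $g$ above equals $h_j-h_i$. If $\{i,j\}$ is $\{1,2\}$ or $\{3,4\}$, then (iv) makes $\Delta$ centrally symmetric. Being affinely independent, it has at most two points, and we are free to renumber the $X_i$.

In that situation, by (5), each of the three splittings of $\{1,2,3,4\}$ into two pairs gives just one form $u_i+v_j$, up to sign, where $\{i,j\}$ is one of its pairs. If $Z$ contains no form of some splitting, number that splitting as $\{1,2\},\{3,4\}$, and the reduction is achieved. If $Z$ contains forms of all three, then every $u_i+v_j$ with $i\ne j$ is integral at $\theta$. Since $\delta>3$, the set $Z$ also contains some $u_i$ or $v_i$. Then all the $u_i$ and $v_i$ are integral at $\theta$, and we are done.

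Now regard $Z$ as the edge set of a graph on the $\delta+2$ nodes. As $Z$ has rank $\delta$, this graph has at most two components. Within a component, the values of the nodes at $\theta$ agree modulo 1. So if the graph is connected, $x$ is integral.

Otherwise let the values on the two components differ by $\tau$ modulo 1. Let $\kappa$ be the sum of the coefficients $1,1,-1,-1$ over those $h_i$ that lie in the first component. Then $|\kappa|\le2$, and (4) gives $\kappa\tau\in\mathbb Z$. If $\kappa=0$, the indicator of the first component respects the only affine dependence among the nodes, and so extends to an affine function on $V^*$. Its linear part is nonzero and vanishes on $Z$, which is impossible. Hence $2\tau\in\mathbb Z$. ∎

**Corollary 7.** *Let $A$ be pluperfect and $b$ integer. If $\nu(b)\le3$, then $F(b)$ is the convex hull of the integer optima. If $\nu(b)=4$, then $F(b)$ is half-integral.*

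System (1) with $q=2$ and $q=3$ shows that none of the bounds on $d(b)$ or $\nu(b)$ can be raised.

We now construct perfect graphs with few integer optima and complicated fractional ones. Take disjoint *levels* $L_0,\dots,L_r$, each with $N\ge2$ nodes. For $t=1,\dots,r$, join $L_{t-1}$ to $L_t$ by two perfect matchings, labelled 0 and 1, whose union is a single cycle of length $2N$. These edges form *layer* $t$. Order the nodes by upward reachability, and let $G$ be the comparability graph of this order.

The graph $G$ is perfect, and its maximal cliques are the upward paths from $L_0$ to $L_r$. Let $A$ be its node–clique incidence matrix and let $b=\mathbf 1$. The *load* of an edge is the total weight, under $x$, of the paths that use it.

**Lemma 8.** *A vector $x\ge0$ lies in $F(\mathbf 1)$ if and only if there are $\lambda_1,\dots,\lambda_r$ such that, in layer $t$, every edge labelled 1 has load $\lambda_t$ and every edge labelled 0 has load $1-\lambda_t$. Moreover, $\nu(\mathbf 1)=2^r$.*

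**Proof.** Each path meets each level once. Hence a feasible $x$ has $\mathbf 1x\ge N$, with equality exactly when $Ax=\mathbf 1$. This equation says that the two edges of a layer at any node have total load 1. Since each layer is one cycle, that is the stated condition. An integer solution has $\lambda\in\{0,1\}^r$. Each such $\lambda$ is attained by exactly one $x$, which gives weight 1 to the $N$ paths with label sequence $\lambda$. ∎

The $2^r$ integer optima are the minimum clique covers of $G$. They are partitions, so they are also the optimal colourings of its complement, up to the names of the colours.

**Example.** Let $r=2$. At each node of $L_1$ the four path weights form a $2\times2$ table, constrained only by nonnegativity and by the common margins $\lambda_1,\lambda_2$. Thus $\nu(\mathbf 1)=4$ while $\dim F(\mathbf 1)=N+2$. For $N=2$ this is the six-node graph of [1].

**Theorem 9.** *For every odd $q\ge3$ there is a perfect graph on $2q+2$ nodes, with exactly eight minimum clique covers, for which $F(\mathbf 1)$ has an extreme point with denominator $q$.*

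**Proof.** Take $r=3$ and $N=(q+1)/2$. Write $L_1=\{a_1,\dots,a_N\}$ and $L_2=\{c_1,\dots,c_N\}$. Let the middle layer have edges $e_i=a_ic_i$ labelled 1 and $e_i'=a_{i+1}c_i$ labelled 0, where $a_{N+1}=a_1$. A path is specified by its middle edge and its pair of outer labels.

Define a face by allowing only the pair $(1,0)$ on $e_N'$, only $(0,0)$ on $e_1$, only $(1,1)$ on $e_N$, and only $(0,0)$ and $(1,1)$ on every other middle edge. Let $y_i$ and $y_i'$ be the weights of $(1,1)$ on $e_i$ and $e_i'$. The middle loads determine all the other weights and give $y_1=0$, $y_N=\lambda_2$. The outer loads give

$$1-\lambda_2=\lambda_1,\qquad y_N=\lambda_3,\qquad y_{i+1}+y_i'=\lambda_1,\quad y_i+y_i'=\lambda_3\quad(i<N).$$

Thus $y_{i+1}-y_i=1-2\lambda_2$, and so $\lambda_2=(N-1)(1-2\lambda_2)$. The unique solution is

$$\lambda_2=\frac{N-1}{q},\qquad y_i=\frac{i-1}{q},\qquad y_i'=\frac{N-i}{q}.$$

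The remaining weights on $e_i$ and $e_i'$ are $(N-i)/q$ and $i/q$, which are nonnegative. The face is therefore a single point, with denominator $q$. ∎

One more layer gives every rational polytope. By adding slack variables, we may take the polytope in standard form.

**Theorem 10.** *Let $Q=\{y\ge0\mid Cy=c\}$ be nonempty and bounded, with $C$ and $c$ integer. One can construct in polynomial time a positive integer $M$ and a perfect graph with exactly sixteen minimum clique covers, such that a coordinate projection maps a face of $F(\mathbf 1)$ bijectively onto $Q/(2M)$.*

**Proof.** We first simplify the equations. Introduce a variable $y_0$ standing for 1. Write each equation as an equality between two nonnegative integer combinations of the variables, adding $y_0$ to both sides so that neither is empty. Using repeated doubling, compute each side by a sequence of additions $y''=y+y'$, each of which introduces a new variable. The two summands may coincide.

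Let $M\ge2$ be a power of two that bounds all these variables when $y\in Q$ and $y_0=1$. It can be chosen with polynomially many digits. Compute $y_*=My_0$ by doubling, and impose $y_*=\frac12$. We obtain a system $\Sigma$ consisting of additions, equalities between two variables, and the equation $y_*=\frac12$. Its nonnegative solutions project bijectively onto $Q/(2M)$, and all their entries are at most $\frac12$.

Take $r=4$. A path is specified by its node $v\in L_2$ and its word of labels $s_1s_2s_3s_4$. For $s=0,1$, let $\alpha_s(v)$ be the total weight of the words at $v$ that begin with $ss$, and $\beta_s(v)$ that of the words that end with $ss$. Call these four quantities the *ports* of $v$.

Layer 2 is described by a cyclic permutation $\sigma$ of $L_2$: the edge labelled 1 at $v$ and the edge labelled 0 at $\sigma v$ meet in $L_1$. Layer 3 is described in the same way by a cyclic permutation $\pi$. We may choose $\sigma$ and $\pi$ freely, and the outer layers are arbitrary.

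Suppose that the loads in layers 2 and 3 are as in Lemma 8. The edge labelled 1 of layer 1, at the node of $L_1$ just described, then has load $\alpha_1(v)+1-\lambda_2-\alpha_0(\sigma v)$. Layer 4 is similar. So the remaining conditions of Lemma 8 say exactly that

$$\alpha_1(v)-\alpha_0(\sigma v)\quad\text{and}\quad\beta_1(v)-\beta_0(\pi v)\quad\text{are independent of }v.\tag{7}$$

We define a face by listing the words allowed at each node of $L_2$. A port is *closed* if no allowed word contributes to it, and *open* otherwise. There are four kinds of node.

* One node allows only $1001$ and $0110$. Its ports are closed, and it forces $\lambda_2=\lambda_3$.
* A *copy node* allows $1001$, $0110$, one word with middle letters $10$, and one word with middle letters $01$. Since $\lambda_2=\lambda_3$, the last two words have equal weight, called the *value* of the node. Their outer letters can be chosen to open any prescribed set of ports, and each open port equals the value.
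* One *constant node* is a copy node with $1001$ and $0110$ removed. It forces $\lambda_2+\lambda_3=1$. Hence $\lambda_2=\lambda_3=\frac12$, and its value is $\frac12$. An ordinary copy node can then take any value $y\in[0,\frac12]$, with weight $\frac12-y$ on each of $1001$ and $0110$.
* An *adder* allows $0000$, $0011$, $0101$, $1001$ and $0110$. The middle loads force their weights to have the form $y,\ y',\ y',\ \frac12-y-y',\ \frac12-y'$. These are nonnegative exactly when $y,y'\ge0$ and $y+y'\le\frac12$. The open ports are $\beta_0=y$, $\beta_1=y'$ and $\alpha_0=y+y'$.

An *$\alpha$-link* from $v$ to $v'$ is the prescription $\sigma v=v'$, and it joins the ports $\alpha_1(v)$ and $\alpha_0(v')$. Define $\beta$-links in the same way using $\pi$.

Represent each variable of $\Sigma$ by a string of copy nodes joined by $\alpha$-links. The string has one node for each occurrence of the variable as a summand or in an equality between two variables, and one spare node. The spare node of $y_*$ is the constant node. For each addition $y''=y+y'$, take an adder and draw three links:

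* an $\alpha$-link from the end of the string of $y''$ to the adder;
* a $\beta$-link from the node for this occurrence of $y$ to the adder;
* a $\beta$-link from the adder to the node for this occurrence of $y'$.

For each equality, draw a $\beta$-link between the two corresponding nodes. Open exactly the ports that are joined by links.

The $\alpha$-links form disjoint directed paths. So do the $\beta$-links, since each copy node meets at most one of them and none joins two adders. Concatenate the paths of each kind, including isolated nodes, into a single cycle. This defines $\sigma$ and $\pi$.

Each cycle has at least one junction between the end of a path and the start of a path, and there both ports are closed. Hence both constants in (7) are zero, and (7) says precisely that linked ports are equal. The points of the face thus correspond bijectively to the nonnegative solutions of $\Sigma$. Each original variable is the weight of one word at a copy node. Finally, $\nu(\mathbf 1)=16$ by Lemma 8. ∎

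Taking $Q=\{y\ge0\mid qy=1\}$ gives a graph on $O(\log q)$ nodes with an optimal extreme point whose denominator is a multiple of $q$. With sixteen integer optima, denominators can therefore be exponential in the number of nodes.

We end with a remark on balanced matrices. A balanced 0–1 matrix with no zero rows is pluperfect [5], so Theorem 6 applies to its covering problem. The matrix of (1) is balanced: a square submatrix of odd order with all row and column sums 2 cannot use the column of ones, and without that column only one row has more than one 1. The bounds in Theorem 6 and Corollary 7 are therefore sharp for balanced matrices too.

Unlike the lexicographic result of [1] for balanced matrices, Theorem 6 does not allow upper bounds on the variables. With $q=2$ and $x\le\mathbf 1$, system (1) has exactly three integer optima, yet $(\frac12,\frac12,\frac12,\frac12)$ is still an optimal extreme point.
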